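\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[paper=a4paper,top=2cm,left=2cm,right=2cm,bottom=3cm]{geometry}

\newcommand{\vx}{{\bf x}}
\newcommand{\vy}{{\bf y}}
\newcommand{\sos}{\operatorname{sos}}
\newcommand{\BSR}{\mathrm{BSR}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[Thm]{Example}
\newtheorem{remark}[Thm]{Remark}

\begin{document}

\title{A Six-Square Identity for Simple and Diagonal\\ Biquadratic Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu, Cui and Qi proved that the largest sum-of-squares (SOS) rank of a $3\times3$ simple biquadratic form is $6$, that $m\times n$ simple forms reach SOS rank $m+n$ when $m,n\ge3$, and that seven squares suffice for a $3\times3$ diagonal form with nonnegative coefficients.
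We give a short, self-contained proof of all these statements.
One weighted version of Lagrange's identity replaces the two case analyses behind the upper bounds, and it gives the sharp value $6$ in place of $7$.
This value was known from the theory of varieties of almost minimal degree; here it is obtained by completing squares.
The lower bounds come from the rank of a quadratic form, without induction.

\medskip

\textbf{Keywords.} Biquadratic forms, SOS rank, Lagrange's identity, simple forms, diagonal forms.

\medskip
\textbf{AMS subject classifications.} 11E25, 14P10, 15A69.
\end{abstract}

\section{Introduction}

Let $\vx=(x_1,\dots,x_m)$ and $\vy=(y_1,\dots,y_n)$.
An $m\times n$ \emph{biquadratic form} is a real polynomial $P(\vx,\vy)$ that is homogeneous of degree two in each of $\vx$ and $\vy$.
If $P=L_1^2+\dots+L_R^2$ with real bilinear forms $L_h$, the least possible $R$ is the \emph{SOS rank} $\sos(P)$.
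A form $\sum a_{ij}x_i^2y_j^2$ is called \emph{diagonal}, and it is \emph{simple} if every $a_{ij}$ is $0$ or $1$.
We write $\BSR(m,n)$ for the largest SOS rank of an $m\times n$ sum of squares, and $\BSR_{\mathrm{simple}}(m,n)$ for the largest SOS rank of a simple form.

This note reproves the four main results of Xu, Cui and Qi \cite[Theorems 2.5, 2.7, 2.10 and 3.1]{XCQ}, the last one in a sharper form.

\begin{itemize}
\item $\BSR_{\mathrm{simple}}(3,3)=6$ (Corollary~\ref{cor:max}).
\item For $m\ge3$, the cyclic $m\times m$ simple form with $2m$ terms needs exactly $2m$ squares (Theorem~\ref{thm:cycle}).
\item $\BSR(m,n)\ge\BSR_{\mathrm{simple}}(m,n)\ge m+n$ whenever $m,n\ge3$ (Theorem~\ref{thm:mn}).
\item Six squares suffice for each $3\times3$ diagonal form with nonnegative coefficients (Theorem~\ref{thm:six}). The bound in \cite{XCQ} is seven.
\end{itemize}

All four statements are known.
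In fact $\BSR(3,3)=6$.
The upper bound follows from a theorem of Chua, Plaumann, Sinn and Vinzant \cite{CPSV} on arithmetically Cohen--Macaulay varieties of almost minimal degree, applied to $\mathbb P^2\times\mathbb P^2$; see also \cite{BSSV}.
Blekherman, Dunbar and Zhou \cite{BDZ} extended this to $\BSR(3,n)=2n$ for $n\ge3$, using semialgebraic geometry and syzygies.
As for lower bounds, Qi, Cui and Xu \cite{QCX} exhibited a $3\times3$ simple form of SOS rank $6$, and in \cite{CQX} they treated every simple form whose support contains no rectangle.

Our contribution is the proof of Theorem~\ref{thm:six}, which gives both upper bounds from one explicit identity.
For the lower bounds we shorten the argument of \cite{CQX}.
No proof below relies on a cited result.

Throughout, $z_{ij}=x_iy_j$, so that $z_{ij}z_{kl}=z_{il}z_{kj}$.

\section{Simple Biquadratic Forms}

A set $S$ of cells of the $m\times n$ grid determines the simple form
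\[
P_S=\sum_{(i,j)\in S}z_{ij}^2 .
\]
The $i$-th \emph{row} of $S$ is $\{j:(i,j)\in S\}$.
We call $S$ \textbf{rectangle-free} if any two of its rows share at most one element.
The following lemma is \cite[Theorem 5.1]{CQX}.
Its proof here condenses the coefficient comparison made there into the observation that the positive semidefinite Gram matrix of $P_S$, in the sense of \cite{CLR}, is unique.

\begin{Lem}\label{lem:free}
If $S$ is rectangle-free, then $\sos(P_S)=|S|$.
\end{Lem}
\begin{proof}
Clearly $\sos(P_S)\le|S|$.
Suppose that $P_S=L_1^2+\dots+L_R^2$.
Evaluation at pairs of coordinate vectors shows that each $L_h$ involves only the $z_{ij}$ with $(i,j)\in S$.
The degree-two monomials in these $z_{ij}$ are distinct as monomials in $\vx,\vy$, because two different factorizations $z_{ij}z_{kl}=z_{il}z_{kj}$ would use all four corners of a rectangle.
Hence the equation still holds when the $z_{ij}$ are read as independent variables.
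Its left side is then a quadratic form of rank $|S|$, and its right side has rank at most $R$.
\end{proof}

\begin{Thm}\label{thm:cycle}
For $m\ge3$, the form $\sum_{i=1}^m x_i^2(y_i^2+y_{i+1}^2)$, with indices modulo $m$, has SOS rank $2m$.
\end{Thm}
\begin{proof}
The rows $\{i,i+1\}$ are the edges of an $m$-cycle, so any two share at most one element.
Apply Lemma~\ref{lem:free}.
\end{proof}

\begin{Thm}\label{thm:mn}
If $m,n\ge3$, then $\BSR(m,n)\ge\BSR_{\mathrm{simple}}(m,n)\ge m+n$.
\end{Thm}
\begin{proof}
Let $S$ have the rows $\{2,\dots,n\}$, $\{1,2\}$, $\{1,3\}$, followed by $m-3$ rows equal to $\{1\}$.
It is rectangle-free and has $(n-1)+4+(m-3)=m+n$ cells.
Apply Lemma~\ref{lem:free}.
\end{proof}

\section{Diagonal Biquadratic Forms}

The idea is to move the largest diagonal product of the coefficient matrix to the main diagonal.
Three squares then account for every term containing $x_1$ or $y_1$, and three more account for the remainder.

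\begin{Thm}[Six squares suffice]\label{thm:six}
If $P=\sum_{i,j=1}^3a_{ij}x_i^2y_j^2$ with all $a_{ij}\ge0$, then $\sos(P)\le6$.
\end{Thm}
\begin{proof}
Put $b_{ij}=\sqrt{a_{ij}}$, so that $P=\sum(b_{ij}z_{ij})^2$.
We may assume that at most two $b_{ij}$ vanish, since otherwise this is already a sum of six squares.
Then one of the three disjoint diagonals $\{(i,j): j-i\equiv c \bmod 3\}$, $c=0,1,2$, contains no zero.

\medskip
\noindent\textbf{Step 1: Normalization.}
Permuting or rescaling the $x_i$ or the $y_j$ preserves the SOS rank.
Permute the $y_j$ to make $b_{11}b_{22}b_{33}$ as large as possible, hence positive, and rescale the $x_i$ to make every $b_{ii}=1$.
The rescaling multiplies all six products $b_{1\sigma(1)}b_{2\sigma(2)}b_{3\sigma(3)}$ by the same factor, so each of them is now at most $1$.
For the three transpositions $\sigma$, these products are
\[
p=b_{12}b_{21},\qquad q=b_{13}b_{31},\qquad r=b_{23}b_{32}.
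\]
Renumber the $x_i$ and the $y_i$ simultaneously so that $r$ is the largest of the three.
Then $0\le p,q\le r\le1$, and in particular $pq\le r$.

\medskip
\noindent\textbf{Step 2: The identity.}
For every real $t$,
\begin{equation}\label{eq:id}
\begin{aligned}
P={}&(z_{11}+pz_{22}+qz_{33})^2+(b_{12}z_{12}-b_{21}z_{21})^2+(b_{13}z_{13}-b_{31}z_{31})^2\\
&+\bigl[(1-p^2)z_{22}^2+2t\,z_{22}z_{33}+(1-q^2)z_{33}^2\bigr]\\
&+\bigl[b_{23}^2z_{23}^2-2(pq+t)\,z_{23}z_{32}+b_{32}^2z_{32}^2\bigr],
\end{aligned}
\end{equation}
since the cross terms cancel by $z_{ii}z_{jj}=z_{ij}z_{ji}$.
The brackets are binary quadratic forms with nonnegative diagonal coefficients.
Their determinants are $(1-p^2)(1-q^2)-t^2$ and $r^2-(pq+t)^2$.
Take
\[
t=\min\Bigl\{\sqrt{(1-p^2)(1-q^2)},\ r-pq\Bigr\}\ge0 .
\]
Then both determinants are nonnegative and at least one is zero.
So one bracket is a square and the other is a sum of two squares, which gives $\sos(P)\le3+1+2=6$.
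\end{proof}

\begin{Cor}\label{cor:max}
In size $3\times3$, the largest SOS rank equals $6$ both for simple forms and for diagonal forms with nonnegative coefficients.
\end{Cor}
\begin{proof}
Theorem~\ref{thm:six} applies to both classes.
Both contain the form of Theorem~\ref{thm:cycle} with $m=3$, whose SOS rank is $6$.
\end{proof}

\begin{example}
In \cite[Section 3.1]{XCQ2}, the existence of six squares for the diagonal form with
\[
(a_{ij})=\begin{pmatrix}1&2&1\\3&7&1\\1&1&2\end{pmatrix}
\]
is deduced from $\BSR(3,3)=6$.
Identity~\eqref{eq:id}, written in the original variables, produces them:
\[
\begin{aligned}
P={}&\tfrac12(z_{11}+z_{22}+2z_{33})^2+(z_{13}-z_{31})^2+(z_{23}-z_{32})^2\\
&+\tfrac12\bigl(z_{11}+\sqrt{13}\,z_{22}\bigr)^2
+\bigl[2z_{12}^2-(1+\sqrt{13})z_{12}z_{21}+3z_{21}^2\bigr].
\end{aligned}
\]
The bracket is a sum of two squares because $(1+\sqrt{13})^2<24$.
\end{example}

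\begin{remark}
When all $b_{ij}=1$ we get $t=0$, and \eqref{eq:id} becomes Lagrange's identity
$|\vx|^2|\vy|^2=(\vx\cdot\vy)^2+|\vx\times\vy|^2$, which \cite{XCQ} uses for the nine-term simple form.
Trading a cross term between the two diagonals of a $2\times2$ block also appears in \cite{XCQ}, and is an instance of the Gram matrix method \cite{CLR}.
Maximizing the diagonal product before scaling is a known pivoting device in numerical linear algebra \cite{ON}.
\end{remark}

\section{Concluding Remarks}

The main results of \cite{XCQ} rest on two facts, Lemma~\ref{lem:free} and identity~\eqref{eq:id}.
Table~\ref{tab:compare} lists the arguments that they replace.

\begin{table}[ht]
\centering
\caption{Earlier arguments and their replacements}\label{tab:compare}
\smallskip
\begin{tabular}{l|p{7.6cm}|l}
Statement & Earlier argument & This note\\ \hline
Simple $3\times3$: $\le6$ & A rectangle lemma, two identities, and cases by number of terms \cite{XCQ} & Identity~\eqref{eq:id}\\
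Diagonal $3\times3$: $\le7$ & Three cases, the last with overlapping blocks and sign subcases \cite{XCQ} & Identity~\eqref{eq:id}\\
Diagonal $3\times3$: $\le6$ & Varieties of almost minimal degree \cite{BSSV,CPSV} & Identity~\eqref{eq:id}\\
Ranks $2m$ and $m+n$ & Orthogonality relations \cite{CQX,XCQ}; in \cite{XCQ}, also monotonicity and induction & Lemma~\ref{lem:free}
\end{tabular}
\end{table}

The identity depends on the absence of cross terms in $P$, so it does not reprove $\BSR(3,3)\le6$ for arbitrary sums of squares.
It would be interesting to have an equally explicit proof of that bound.

\end{document}
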